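# Robust and Stable Filtering of Dissipative Chaotic Systems via a Fisher–Rao Analysis Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a closed-form Gaussian filter can withstand arbitrary outliers and still track a chaotic signal. We construct one by bounding the influence of each observation in the Fisher–Rao metric. Each sensor is only assumed to err by more than a known $\tau$ with conditional probability at most $\varepsilon<1/2$. The main results concern dissipative systems whose unobserved components contract, including suitably partially observed Lorenz-63, Lorenz-96 and 2D Navier–Stokes equations. The long-time $L^p$ error is $O(\tau)$ once the observation interval $h$ is below a constant multiple of $(1-2\varepsilon)^2/p$. If the attractor contains a linearly unstable equilibrium, no estimator improves in the worst case on the breakdown point $1/2$, or on the order of this interval as $\varepsilon\to1/2$. For such systems, with scalar sensors, small Gaussian noise $\sigma$, small $h$, and contamination rate bounded away from $1/2$, the filter attains the minimax mean squared error, of order $\sigma^2(h+\varepsilon^2)$. For fully observed deterministic Lipschitz maps, a lifted version attains the exact contamination threshold for noise-level accuracy. Used as a safeguard, the analysis step transfers the $O(\tau)$ guarantee to any ensemble Kalman filter.

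## 1 Introduction

A filter for a chaotic system must react strongly to observations, because forecast errors grow exponentially. A filter exposed to outliers must not react strongly to any single observation. A large innovation does not reveal which of the two situations applies.

Reimann and Reich [1] identify this conflict as a trade-off between robustness and stability. Their diffusion score matching (DSM) Kalman filter, like the weighted likelihood filter of [2], uses generalised Bayesian inference to obtain closed-form updates with bounded influence. Their stability theorem controls the covariance in linear systems and assumes that the innovations stay bounded. They leave open the control of the error, the accuracy of ensemble variants for non-linear dynamics, and what must be assumed about the true data generating process (DGP). We answer these questions for a different analysis step, whose gain is closely related to their weight kernel.

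Long-time accuracy for chaotic systems is known for direct insertion and 3DVar [3, 4, 5], and for ensemble Kalman filters (EnKFs) with inflation or localisation [6, 7, 8, 9]. The closest result is that of Sanz-Alonso and Waniorek [8], who cover the same three partially observed models under independent, centred noise of finite variance. These analyses concern uncontaminated data.

Adversarial outliers at random times were treated by Chen, Koehler, Moitra and Yau [10] for every rate below $1/2$. Their dynamics are linear and power bounded, and their estimator uses sum-of-squares programming. Observers with adaptively saturated innovations [11, 12] have error bounds that depend on the size of the disturbances. We know of no earlier filter proved accurate for these partially observed chaotic models under a positive rate of arbitrary outliers.

Several ingredients are borrowed. The Fisher–Rao geometry of Gaussians is hyperbolic [13], and our step is the proximal step used to compute medians in such spaces [14]. Enlarging and shrinking a scale in response to data recalls zooming quantisers [15]. Undoing wrong steps by correct ones recalls noisy search on a tree [16]. Information-geometric truncation of outliers in tracking was proposed in [17], and inflation triggered by large innovations in [18]. The lower bounds use classical two-point arguments for contamination models [19, 20]. What is new is a Lyapunov function that the analysis step transforms exactly and that coupled non-linear forecasts transform subadditively, together with the resulting accuracy and optimality theorems.

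**Structure and contributions.** After the setup, Section 3 introduces the Fisher–Rao (FR) analysis step. Section 4 proves a general error bound (Theorem 4.1) and the exact threshold under full observation (Theorem 4.4). Section 5 contains the main results for frequently observed dissipative systems: breakdown point $1/2$ (Theorem 5.1), the minimax rate (Theorem 5.2), and the ensemble version (Corollary 5.3). Section 6 verifies the assumptions for the three models. Section 7 discusses limitations.

## 2 Setup and motivation

The state space is a product $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_d$ of separable real Hilbert spaces, called blocks. For $x\in\mathcal H$, let $|x|=(|x_1|,\dots,|x_d|)$ be the vector of block norms and $|x|_\infty$ its largest entry. Inequalities between vectors hold entrywise. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, with $p\ge1$, and $\rho$ for the spectral radius.

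The blocks in a non-empty set $\mathcal O$ are observed. Let $C=C_1\times\dots\times C_d$ with each $C_i$ closed and convex, possibly equal to $\mathcal H_i$. Let $\Pi$ be the blockwise nearest-point projection onto $C$.

**Assumption 1.S** (Signal). The signal satisfies $X_n=\Psi(X_{n-1})+\zeta_n\in C$, with deterministic $X_0\in C$, a known measurable map $\Psi$, and $\|\zeta_{n,i}\|_{2p}\le\omega_i$. There is a non-negative matrix $L$ with positive diagonal, and with $L_{ii}\ge1$ for $i\in\mathcal O$, such that
$$|\Psi(z)-\Psi(X_{n-1})|\le L\,|z-X_{n-1}|\qquad\text{for all }z\in C,\ n\ge1 .$$

**Assumption 2.M** (Majority of usable observations). For $i\in\mathcal O$ there are flags $c_{n,i}\in\{0,1\}$ such that $|Y_{n,i}-X_{n,i}|\le\tau$ whenever $c_{n,i}=0$, and
$$\mathbb P(c_{n,i}=1\mid c_1,\dots,c_{n-1},\zeta_1,\dots,\zeta_n)\le\varepsilon .$$

The filter knows $\tau>0$ but does not see the flags. Flagged observations are arbitrary. They may depend on the signal, on the filter, and even on future flags.

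No moments, symmetry or independence between sensors are required. The assumption covers i.i.d. noise of any law, with $\tau$ a suitable quantile, as well as Huber contamination. It also covers cellwise contamination, where in high dimension almost every observation vector contains outliers. We use the Bhattacharyya coefficient
$$b(\varepsilon)=2\sqrt{\varepsilon(1-\varepsilon)} .$$

A fixed bound on the mean increment cannot give stability. If $X_n=2X_{n-1}$ and increments are at most $c$, an error larger than $c$ grows forever. The admissible increment must therefore scale with the filter's spread. The spread must in turn respond to the data, but no single observation may change it too much. A bound in the Fisher–Rao metric imposes both restrictions at once.

## 3 The Fisher–Rao analysis step

Fix one block and drop the indices. A filter state is a pair $z=(m,s)$ of a mean and a spread $s>0$. The hyperbolic distance $\mathsf d$ on this half-space is given by
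$$\cosh\mathsf d\big((m,s),(m',s')\big)=\frac{|m-m'|^2+s^2+s'^2}{2ss'} .$$
In $\mathbb R^k$, identifying $(m,s)$ with $\mathcal N(m,\frac{s^2}{2k}I)$ makes $\sqrt{2k}\,\mathsf d$ the Fisher–Rao distance of the isotropic Gaussian family. We measure the quality of $z$ as a description of a point $x$ by
$$V_x(m,s)=s+\frac{|m-x|^2}{s}\ \ge\ \max\{s,\ 2|m-x|\}. \tag{1}$$
This function penalises both a wide spread and overconfidence. Its logarithm is a Busemann function of hyperbolic space.

### 3.1 Closed form

Fix a step size $\delta>0$. Given a forecast $z^f=(m^f,s^f)$ and an observation $y$, put $z^y=(y,\tau)$ and $D=\mathsf d(z^f,z^y)$. The analysis moves from $z^f$ towards $z^y$ by at most $\delta$. Explicitly, let
$$(w_f,w_y)=\begin{cases}(0,1),&D\le\delta,\\[4pt] \left(\dfrac{\sinh(D-\delta)}{\sinh D},\ \dfrac{\sinh\delta}{\sinh D}\right),&D>\delta,\end{cases}$$
and define $z^a=(m^a,s^a)$ by
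$$\frac1{s^a}=\frac{w_f}{s^f}+\frac{w_y}{\tau},\qquad K=\frac{w_y\,s^a}{\tau},\qquad m^a=m^f+K(y-m^f). \tag{2}$$

As $\tau\to0$, these formulas become
$$K=(1-e^{-2\delta})\left(1+\frac{|y-m^f|^2}{e^{2\delta}(s^f)^2}\right)^{-1},\qquad s^a=e^{\delta}(1-K)s^f .$$
The gain is then a multiple of a squared inverse multi-quadratic kernel, as used in [1, 2]. The difference lies in the spread. A surprising observation enlarges it, by a factor of at most $e^\delta$.

**Proposition 3.1** (Exact interpolation). For every $x$,
$$V_x(z^a)=w_fV_x(z^f)+w_yV_x(z^y). \tag{3}$$
Moreover, $\mathsf d(z^a,z^f)=\min\{D,\delta\}$.

*Proof.* Both claims are trivial for $D\le\delta$, so let $D>\delta$. By (2), the right side of (3) equals $|x-m^a|^2/s^a+\mu$, where
$$\mu=w_fs^f+w_y\tau+s^a\frac{w_fw_y}{s^f\tau}|y-m^f|^2 .$$
Multiplying by $1/s^a=w_f/s^f+w_y/\tau$ gives
$$\mu/s^a=w_f^2+w_y^2+2w_fw_y\cosh D=1 .$$
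The last equality is the identity $\sinh^2u+\sinh^2v+2\sinh u\sinh v\cosh(u+v)=\sinh^2(u+v)$. This proves (3).

Next, observe that
$$2s'\cosh\mathsf d\big((m,s),(m',s')\big)=V_{m'}(m,s)+s'^2/s . \tag{4}$$
By (2) and (3), both terms on the right interpolate with the weights $w_f,w_y$. Taking $(m',s')=z^f$ gives $\cosh\mathsf d(z^a,z^f)=w_f+w_y\cosh D=\cosh\delta$. ∎

### 3.2 Robustness and recovery

The next lemma says that, up to the noise level, one usable observation undoes the damage of one arbitrary observation.

**Lemma 3.2** (One analysis step). Fix $x$ and let $W(z)=\max\{V_x(z),2\tau\}$.

1. For every $y$, we have $W(z^a)\le e^\delta W(z^f)$, $|m^a-m^f|\le s^f\sinh\delta$, and $s^a\ge\min\{s^f,\tau\}$.
2. If $|y-x|\le\tau$, then $W(z^a)\le e^{-\delta}W(z^f)+2\delta\tau$.

*Proof.* Since $\sinh(D-\delta)\le e^{-\delta}\sinh D$ and $\sinh$ is superadditive on $[0,\infty)$,
$$w_f\le e^{-\delta},\qquad w_f+w_y\le1 .$$
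The second inequality and (2) give the bound on $s^a$.

The triangle inequality for $\mathsf d$ gives $\cosh\mathsf d(z^a,(x,t))\le e^\delta\cosh\mathsf d(z^f,(x,t))$. Multiply by $2t$ and let $t\to0$. By (4), $V_x(z^a)\le e^\delta V_x(z^f)$, and the same then holds for $W$.

The equation $\mathsf d(z^a,z^f)=t$ can be written as
$$|m^a-m^f|^2+(s^a-s^f\cosh t)^2=(s^f\sinh t)^2 .$$
Since $t\le\delta$, part 1 follows.

If $|y-x|\le\tau$, then $V_x(z^y)\le2\tau\le W(z^f)$. By (3),
$$V_x(z^a)\le w_fW(z^f)+(1-w_f)2\tau\le e^{-\delta}W(z^f)+(1-e^{-\delta})2\tau .$$
The right side is at least $2\tau$, so it also bounds $W(z^a)$. Finally, $1-e^{-\delta}\le\delta$. ∎

## 4 The FR filter and properties

The FR filter carries a mean $m^a_n\in C$ and one spread per block. It starts from any $m^a_0\in C$ and $s^a_0=\tau\mathbf 1$.

- The forecast step is $m^f_n=\Psi(m^a_{n-1})$ and $s^f_n=Ls^a_{n-1}+\omega$.
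- The analysis step applies (2) to each observed block, leaves the other blocks unchanged, and then applies $\Pi$ to the mean.

One cycle needs one model run, one multiplication by $L$, and the explicit block updates.

### 4.1 Stability of the FR filter

Let $W_{n,i}=V_{X_{n,i}}(m^a_{n,i},s^a_{n,i})$ for $i\notin\mathcal O$. For $i\in\mathcal O$, let $W_{n,i}$ be the maximum of this quantity and $2\tau$. Define $W^f_{n,i}$ in the same way from the forecast. Put
$$\beta_p=\big(\varepsilon e^{p\delta}+(1-\varepsilon)e^{-p\delta}\big)^{1/p}.$$
Let $B$ be the diagonal matrix with entries $\beta_p$ on $\mathcal O$ and $1$ elsewhere. For $0<\varepsilon<1/2$, the best step size is given by
$$e^{2p\delta}=\frac{1-\varepsilon}{\varepsilon},\qquad\text{for which}\qquad\beta_p^p=b(\varepsilon). \tag{5}$$

**Theorem 4.1** (Stability of error and spread). Let Assumptions 1.S and 2.M hold. Define $u_0=W_0$ and
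$$u_n=B(Lu_{n-1}+2\omega)+2\delta\tau\mathbf 1_{\mathcal O}. \tag{6}$$
Then $\|W_{n,i}\|_p\le u_{n,i}$. In particular,
$$\|m^a_{n,i}-X_{n,i}\|_p\le\tfrac12u_{n,i}\qquad\text{and}\qquad\|s^a_{n,i}\|_p\le u_{n,i}.$$
If $\rho(BL)<1$, then $u_n$ converges geometrically to $2(I-BL)^{-1}(B\omega+\delta\tau\mathbf 1_{\mathcal O})$.

*Proof.* Write $e=m^a_{n-1}-X_{n-1}$ and $s=s^a_{n-1}$. Assumption 1.S gives
$$|m^f_n-X_n|\le L|e|+|\zeta_n| . \tag{7}$$
By the Cauchy–Schwarz inequality,
$$\frac{\big(\sum_jL_{ij}|e_j|+|\zeta_{n,i}|\big)^2}{\sum_jL_{ij}s_j+\omega_i}\le\sum_jL_{ij}\frac{|e_j|^2}{s_j}+\frac{|\zeta_{n,i}|^2}{\omega_i},$$
where the last term is read as zero if $\omega_i=0$. Adding $s^f_{n,i}$ yields
$$W^f_n\le LW_{n-1}+\eta_n,\qquad \eta_{n,i}=\omega_i+|\zeta_{n,i}|^2/\omega_i . \tag{8}$$
The maximum with $2\tau$ is covered because $L_{ii}W_{n-1,i}\ge2\tau$ on $\mathcal O$. Note that $\|\eta_{n,i}\|_p\le2\omega_i$.

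Let $\Gamma_n$ be diagonal, with entries $e^{\delta(2c_{n,i}-1)}$ on $\mathcal O$ and $1$ elsewhere. Since $X_n\in C$, the projection increases no block error. Lemma 3.2 and (8) give $W_n\le Z_n$ by induction, where
$$Z_0=W_0,\qquad Z_n=\Gamma_n(LZ_{n-1}+\eta_n)+2\delta\tau\mathbf 1_{\mathcal O}.$$

The values of the outliers do not appear in this recursion. The vector $LZ_{n-1}+\eta_n$ is a function of $c_1,\dots,c_{n-1},\zeta_1,\dots,\zeta_n$. Given these variables, the $p$-th moment of $(\Gamma_n)_{ii}$ is at most $B_{ii}^p$. Minkowski's inequality and induction give $\|Z_{n,i}\|_p\le u_{n,i}$. The remaining claims follow from (1) and (6). ∎

The spread also provides distribution-free error bars. On observed blocks $s^a_{n,i}\ge\tau$, by Lemma 3.2 and $L_{ii}\ge1$. Markov's inequality then gives
$$\mathbb P\big(|m^a_{n,i}-X_{n,i}|>t\,s^a_{n,i}\big)\le\big(u_{n,i}/(\tau t^2)\big)^p,\qquad i\in\mathcal O .$$

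Any Lipschitz contracting observer can be made robust in this way, even with a non-linear observation operator.

**Corollary 4.2** (Positive breakdown point). Let $X_n=\Phi(X_{n-1},H(X_{n-1}))+\zeta_n$ with deterministic $X_0$ and $\|\zeta_n\|_{2p}\le\omega$. Suppose that $H$ is an $\ell$-Lipschitz map between separable Hilbert spaces and that
$$|\Phi(z,y)-\Phi(z',y')|\le\alpha|z-z'|+\kappa|y-y'|,\qquad 0<\alpha<1,\quad\ell\kappa\ge1 .$$
Let the observations of $H(X_n)$ satisfy Assumption 2.M with $0<\varepsilon<1/2$ and $b(\varepsilon)<\big((1-\alpha)/(\ell\kappa)\big)^p$. Then the FR filter for the pair $(H(X_n),X_n)$, with step size (5), has long-time $L^p$ error $O(\tau+\omega)$.

*Proof.* The map $(y,z)\mapsto(H(\Phi(z,y)),\Phi(z,y))$ satisfies Assumption 1.S with noise levels $(\ell\omega,\omega)$ and
$$L=\begin{pmatrix}\ell\kappa&\ell\alpha\\ \kappa&\alpha\end{pmatrix}.$$
This matrix has rank one, so $\rho(BL)=\beta_p\ell\kappa+\alpha<1$. ∎

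The corollary covers every detectable time-invariant linear Gaussian system, however unstable. Take $\Phi(z,y)=Az+K(y-Hz)$ and a Hilbert norm in which $A-KH$ contracts.

The squeezing assumption of [5, 8] is covered in the same way. There, in a suitable Hilbert norm, $\Psi$ is $\ell$-Lipschitz on a closed convex invariant set, and its unobserved component is $\alpha$-Lipschitz with $\alpha<1\le\ell$. Composing $\Psi$ with the projection onto that set gives a matrix $L$ with rows $(\ell,\ell)$ and $(\alpha,\alpha)$. Hence $\rho(BL)=\beta_p\ell+\alpha$, which is below one for small $\varepsilon$ and the step size (5).

### 4.2 Optimality under full observation

**Lemma 4.3** (Two indistinguishable signals). Let $0<\varepsilon\le1/2$ and let $k\le n$ be even. Let $x,x'$ be deterministic signal trajectories with $|x_j-x'_j|_\infty\le\tau$ for $1\le j\le n-k$. For every estimator $\hat X$ based on $Y_1,\dots,Y_n$ and every block $i$, one of the two signals and a DGP satisfying Assumption 2.M give
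$$\mathbb E|\hat X_i-X_{n,i}|^p\ge\frac{b(\varepsilon)^k}{2(k+1)}\left(\frac{|x_{n,i}-x'_{n,i}|}2\right)^p .$$

*Proof.* Every estimate is at distance at least $|x_{n,i}-x'_{n,i}|/2$ from one of the two values. Hence, for observation laws $P,P'$ under the two signals, the larger risk is at least
$$\frac12\left(\frac{|x_{n,i}-x'_{n,i}|}2\right)^p\int\min\{dP,dP'\}. \tag{9}$$

Up to time $n-k$, let the sensors report $x_j$ under both signals. At each later time, independently, let them report the true trajectory with probability $1-\varepsilon$ and the other one otherwise. A pattern in which each trajectory is reported $k/2$ times has the same probability under both signals. The integral in (9) is therefore at least
$$\binom k{k/2}(\varepsilon(1-\varepsilon))^{k/2}\ge \frac{b(\varepsilon)^k}{k+1}.\qquad ∎$$

Now let there be one block, which is observed. Let $\Psi:C\to C$ be Lipschitz, let $\zeta_n=0$, and put
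$$\chi=\lim_{k\to\infty}\tfrac1k\log\operatorname{Lip}(\Psi^k)=\inf_k\tfrac1k\log\operatorname{Lip}(\Psi^k).$$
Estimators receive an initial guess $m_0$ with $|m_0-X_0|\le\tau$. Let $\mathcal E_p(\tau)$ be the infimum over all causal estimators of $\sup\|\hat X_n-X_n\|_p$. The supremum runs over $n$, $X_0$, $m_0$, and all DGPs satisfying Assumption 2.M.

**Theorem 4.4** (Exact threshold). In this setting, let $0<\varepsilon<1/2$.

1. If $b(\varepsilon)e^{p\chi}<1$, then $\sup_{\tau>0}\mathcal E_p(\tau)/\tau<\infty$. An FR filter in lifted coordinates achieves such a bound.
2. If $b(\varepsilon)e^{p\chi}>1$, then $\mathcal E_p(\tau)/\tau\to\infty$ as $\tau\to0$.

*Proof.* For part 1, use the step size (5). Choose $\Lambda>\max\{1,e^\chi\}$ with $\beta_p\Lambda<1$, and then $N$ with $\operatorname{Lip}(\Psi^N)\le\Lambda^N$. Equip $\mathcal H^N$ with the squared norm $\sum_{k=0}^{N-1}\Lambda^{-2k}|v_k|^2$. Define
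$$J(x)=(x,\Psi x,\dots,\Psi^{N-1}x),\qquad T(v_0,\dots,v_{N-1})=(v_1,\dots,v_{N-1},\Psi^Nv_0).$$
Then $T\circ J=J\circ\Psi$, and $T$ is $\Lambda$-Lipschitz on $C^N$.

The data $J(\Pi Y_n)$ satisfy Assumption 2.M for the signal $J(X_n)$, with $\tau'=\operatorname{Lip}(J)\tau$. Starting from $J(\Pi m_0)$ gives $W_0=2\tau'$. Theorem 4.1 bounds the error of the first coordinate by $\tau'+\delta\tau'/(1-\beta_p\Lambda)$ at all times.

For part 2, fix an even $k$. Choose two points of $C$ whose distance $\Psi^k$ expands by at least $e^{k\chi}/2$. For small $\tau$, cut the segment between them into equal pieces of length between $\tau/2$ and $\tau$. By the triangle inequality, the endpoints $x_0,x_0'$ of one piece satisfy $|\Psi^kx_0-\Psi^kx_0'|\ge\tau e^{k\chi}/4$.

Use $m_0=x_0$ for both signals and apply Lemma 4.3 with $n=k$. This gives
$$\liminf_{\tau\to0}\left(\frac{\mathcal E_p(\tau)}\tau\right)^p\ge\frac{(b(\varepsilon)e^{p\chi})^k}{2(k+1)8^p}.$$
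Now let $k\to\infty$. ∎

## 5 Partially observed dissipative systems

Let $S_t$ be a semiflow on $\mathcal H$ with a forward invariant set $\mathcal A\subset C$, where $C$ is bounded. The signal is $X_n=S_{nh}X_0$ with $X_0\in\mathcal A$.

**Assumption 3.D** (Unobserved blocks are damped). There are $h_0>0$, $0<a\le g/2$, and a matrix $G$ such that

- $G_{ij}\ge0$ whenever $i\ne j$ or $i\in\mathcal O$,
- $\sum_j|G_{ij}|\le g$ for all $i$, and $\sum_jG_{ij}\le-2a$ for $i\notin\mathcal O$, and
- $|S_hz-S_hx|\le e^{hG}|z-x|$ for all $z\in C$, $x\in\mathcal A$ and $h\le h_0$.

We decrease $h_0$ so that $h_0\le a/g^2$, and hence $gh_0\le1/2$. The matrix $L=e^{hG}$ is non-negative and $L_{ii}\ge e^{hG_{ii}}$, so Assumption 1.S holds with $\omega=0$. Its row sums satisfy
$$(L\mathbf 1)_i\le e^{gh}\ \text{ for all }i,\qquad (L\mathbf 1)_i\le1-2ah+g^2h^2\le e^{-ah}\ \text{ for }i\notin\mathcal O. \tag{10}$$

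The next assumption is used only for lower bounds.

**Assumption 4.U** (Unstable equilibrium). There are an equilibrium $x_*\in\mathcal A$ and constants $\lambda,\Delta_0>0$, $K_0\ge1$ with the following property. For every $\Delta\in(0,\Delta_0]$, some trajectory $(z(t))_{t\le0}$ in $\mathcal A$ satisfies
$$|z(0)-x_*|_\infty=\Delta,\qquad|z(t)-x_*|_\infty\le K_0\Delta e^{\lambda t}\quad(t\le0).$$

At a given time $n$, we call $x_j=x_*$ and $x'_j=z((j-n)h)$, $0\le j\le n$, the *pair at separation* $\Delta$. For a class of DGPs $\pi$, the long-time minimax risk is
$$\mathcal R_p=\limsup_{n\to\infty}\ \inf_{\hat X}\ \sup_{X_0\in\mathcal A,\ \pi}\ \max_i\|\hat X_i-X_{n,i}\|_p ,$$
where $\hat X$ ranges over all estimators based on $Y_1,\dots,Y_n$.

### 5.1 Breakdown point one half

**Theorem 5.1** (Accuracy up to the breakdown point). Consider the DGPs satisfying Assumption 2.M, and put $\gamma=1-2\varepsilon$.

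1. Let Assumption 3.D hold, let $\varepsilon<1/2$, and let $h\le\min\{h_0,\gamma^2/(4gp)\}$. For any $\delta\in[4gh/\gamma,\ \gamma/p]$, the FR filter satisfies
$$\|W_{n,i}\|_p\le\frac{10\tau}\gamma+e^{-anh}\max_jW_{0,j}$$
for all $n$ and all blocks $i$. In particular,
$$\limsup_{n\to\infty}\ \max_i\|m^a_{n,i}-X_{n,i}\|_p\le\frac{5\tau}{1-2\varepsilon}.$$
2. Let Assumption 4.U hold and let $0<\varepsilon\le1/2$. If $p\lambda h>\log(1/b(\varepsilon))$, then $\mathcal R_p/\tau\to\infty$ as $\tau\to0$. This condition holds whenever $\varepsilon\ge1/4$ and $h>\gamma^2/(\lambda p)$. At $\varepsilon=1/2$ it holds for every $h>0$.

*Proof.* By Hoeffding's lemma and $p\delta\le\gamma$,
$$\beta_p^p\le\exp(-\gamma p\delta+p^2\delta^2/2)\le e^{-\gamma p\delta/2}.$$
Since $gh\le\gamma\delta/4$, it follows that $\beta_pe^{gh}\le e^{-\gamma\delta/4}\le e^{-ah}$.

Let $\bar u_n=\max_iu_{n,i}$. We keep $\bar\omega=\max_i\omega_i$ in the calculation for later use. By (6) and (10),
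$$\bar u_n\le\max\big\{e^{-ah}\bar u_{n-1},\ e^{-\gamma\delta/4}\bar u_{n-1}+2\delta\tau\big\}+2\bar\omega .$$
As $\gamma\delta\le1$, we have $1-e^{-\gamma\delta/4}\ge\gamma\delta/5$. Thus $U=10\tau/\gamma$ satisfies $e^{-\gamma\delta/4}U+2\delta\tau\le U$, and
$$(\bar u_n-U)_+\le e^{-ah}(\bar u_{n-1}-U)_++2\bar\omega . \tag{11}$$
Part 1 is the case $\bar\omega=0$.

For part 2, take the pair at separation $\Delta_0$. Let $k$ be the smallest even integer with $K_0\Delta_0e^{-\lambda hk}\le\tau$. For small $\tau$, Lemma 4.3 applies at every $n\ge k$ and gives
$$\mathcal R_p^p\ge\frac{c\,\tau^{\vartheta}}{\log(1/\tau)},\qquad\vartheta=\frac{\log(1/b(\varepsilon))}{\lambda h}<p,$$
with $c>0$ independent of $\tau$. Finally, $\log(1/b(\varepsilon))=-\frac12\log(1-\gamma^2)\le\gamma^2$ for $\gamma\le1/2$. ∎

### 5.2 Tuning and the minimax rate

When the uncontaminated noise is Gaussian, a good filter should also average it out. A step size proportional to $h$ achieves this. In this subsection the observed blocks are copies of $\mathbb R$.

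**Assumption 5.G** (Contaminated Gaussian noise). There is a filtration $(\mathcal F_n)$ such that, for $i\in\mathcal O$, both $Y_{n,i}$ and a variable $\xi_{n,i}$ are $\mathcal F_n$-measurable. The variable $\xi_{n,i}$ is standard normal and independent of $\mathcal F_{n-1}$, and
$$\mathbb P(Y_{n,i}\ne X_{n,i}+\sigma\xi_{n,i}\mid\mathcal F_{n-1})\le\varepsilon .$$

**Theorem 5.2** (Minimax rate). For every $\varepsilon_0\in[0,1/2)$ there are positive constants $t_0,\mu,c_0,C_0$, depending only on $\varepsilon_0$, such that the following holds. Let Assumption 3.D hold and let $h\le\min\{h_0,c_0/g\}$. Consider the DGPs satisfying Assumption 5.G with $\varepsilon\le\varepsilon_0$.

1. The FR filter with $\tau=t_0\sigma$ and $\delta=\mu gh$ satisfies
$$\limsup_{n\to\infty}\ \sup_{X_0,\pi}\ \max_i\ \mathbb E|m^a_{n,i}-X_{n,i}|^2\le C_0\,\sigma^2(gh+\varepsilon^2).$$
2. If Assumption 4.U also holds and $\sigma\le\Delta_0$, then
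$$\mathcal R_2^2\ge\frac{\sigma^2}{16K_0^2}\max\left\{\frac{1-e^{-2\lambda h}}{\#\mathcal O},\ \varepsilon^2\right\}.$$

Under the assumptions of both parts, $\mathcal R_2^2\asymp\sigma^2(h+\varepsilon^2)$, with constants depending only on the system and $\varepsilon_0$. The tuning does not use $\varepsilon$.

*Proof.* Put $\gamma=1/2-\varepsilon_0$ and choose $t_0\ge1$ with $\mathbb P(|\xi|>t_0)\le\gamma/2$. Set
$$R=40/\gamma,\qquad\mu=8R^2,\qquad c_0=\gamma/(2\mu).$$
Then $\delta\le\gamma/2\le1/4$, and $p:=\gamma/\delta\ge2$.

*Step 1: large excursions are rare.* The flags $\mathbf 1\{|Y_{n,i}-X_{n,i}|>\tau\}$ satisfy Assumption 2.M with rate $(1-\gamma)/2$. Apply Theorem 5.1 with the large exponent $p$. Since $C$ is bounded, $\|W_{n,i}\|_p\le11\tau/\gamma$ for all large $n$, uniformly in $X_0$ and $\pi$. By (8) and (10), $\|W^f_{n,i}\|_p\le R\tau/2$ for all large $n$.

Fix such an $n$ and $i\in\mathcal O$, and drop these indices. Write $e^f,e^a$ for the forecast and analysis errors. The event $E=\{W^f\le R\tau\}$ belongs to $\mathcal F_{n-1}$. Lemma 3.2 gives $|e^a|\le e^\delta W^f/2\le W^f$. Therefore
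$$\mathbb E\big[|e^a|^2\mathbf 1_{E^c}\big]\le(R\tau)^{2-p}\,\mathbb E[(W^f)^p]\le R^2\tau^22^{-p}\le R^4\tau^2\delta^2, \tag{12}$$
where we used $2^{-p}\le2/p^2$.

*Step 2: the mean increment is restoring.* On $E$ we have $\tau\le s^f\le R\tau$ and $|e^f|\le R\tau/2$. Let $\psi(r)=Kr$ be the mean increment in (2), as a function of the innovation $r$. It is odd and non-negative for $r\ge0$. Lemma 3.2 gives $|\psi|\le2\delta R\tau$.

For $0\le r\le R\tau$ we have $\cosh D\le(R^2+1)/2+R/2\le R^2$. Since $s^a\ge\tau$, it follows that $K\ge w_y\ge\delta/R^2$ on this range.

By symmetry, assume $e:=e^f\ge0$. Let $\phi$ be the $\mathcal N(0,\sigma^2)$ density and put $f(r)=\phi(r-e)-\phi(r+e)$. Then $f\ge0$ on $[0,\infty)$, and
$$\int_0^\infty rf(r)\,dr=e,\qquad\int_0^\infty r^3f(r)\,dr=e^3+3e\sigma^2 .$$
Hence $\int_{R\tau}^\infty rf(r)\,dr\le e(1/4+3/R^2)\le e/2$, and
$$\mathbb E[\psi(\sigma\xi-e)\mid\mathcal F_{n-1}]=-\int_0^\infty\psi(r)f(r)\,dr\le-\frac{\delta e}{2R^2}.$$

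Contamination changes this conditional mean by at most $4\varepsilon\delta R\tau$. The projection does not increase the error. On $E$, therefore,
$$\begin{aligned}\mathbb E\big[|e^a|^2\mid\mathcal F_{n-1}\big]&\le e^2-\frac{\delta e^2}{R^2}+8\varepsilon\delta R\tau e+4\delta^2R^2\tau^2\\ &\le\Big(1-\frac\delta{2R^2}\Big)e^2+32R^4\tau^2\delta\varepsilon^2+4\delta^2R^2\tau^2 .\end{aligned}$$
Add (12) and use $\delta/(2R^2)=4gh$. This gives
$$\mathbb E|e^a|^2\le e^{-4gh}\,\mathbb E|e^f|^2+\Theta,\qquad\Theta=32R^4\tau^2\delta(\varepsilon^2+\delta).$$

*Step 3: iteration.* Let $v_n=\max_i\mathbb E|m^a_{n,i}-X_{n,i}|^2$. By (7), (10) and Minkowski's inequality, for all large $n$,
$$v_n\le\max\big\{e^{-2ah}v_{n-1},\ e^{-2gh}v_{n-1}+\Theta\big\}.$$
With $v_*=\Theta/(1-e^{-2gh})$, the excess $(v_n-v_*)_+$ contracts by $e^{-2ah}$ in each step. Since $1-e^{-2gh}\ge gh$,
$$v_*\le256R^6t_0^2\,\sigma^2(\varepsilon^2+8R^2gh).$$
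This proves part 1.

*Step 4: lower bound.* First take uncontaminated independent noise and the pair at separation $\Delta$, where
$$\Delta^2=\frac{\sigma^2(1-e^{-2\lambda h})}{K_0^2\,\#\mathcal O}.$$
Summing a geometric series shows that the Kullback–Leibler divergence between the two observation laws is at most $1/2$. By Pinsker's inequality, the integral in (9) is at least $1/2$. Thus $\mathcal R_2^2\ge\Delta^2/16$.

Next, for $\varepsilon>0$, take $\Delta=\varepsilon\sigma/K_0$. At every time and sensor, the two Gaussian laws are within total variation distance $\varepsilon$. Couple them maximally, independently over times and sensors. The clean data for $x$ are then admissible contaminated data for $x'$. The observation laws coincide, and (9) gives $\mathcal R_2^2\ge\Delta^2/8$. ∎

### 5.3 Safeguarding an ensemble filter

Take any ensemble analysis rule, such as the regular or DSM variants of the EnKF in [1], with any ensemble size. Put $\varrho=ah\tau/4$. Start with members in $C$ that lie within $\varrho$ of $m^a_0$ in every block. Each cycle proceeds as follows.

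- Propagate the members by $S_h$. Let $m^f_n$ be their mean and let $s^f_n=Ls^a_{n-1}+2\varrho\mathbf 1$.
- Compute $(m^a_n,s^a_n)$ by the FR analysis step.
- Apply the ensemble rule to obtain proposed members. Project block $i$ of each proposal onto $\{v\in C_i:|v-m^a_{n,i}|\le\varrho\}$, and call the results $x^{a,(j)}_n$.

**Corollary 5.3** (Ensemble accuracy). Under the assumptions of part 1 of Theorem 5.1, every member satisfies
$$\limsup_{n\to\infty}\ \max_i\big\|x^{a,(j)}_{n,i}-X_{n,i}\big\|_p\le\frac{7\tau}{1-2\varepsilon}.$$
The safeguarded filter coincides with the original one for as long as all proposals lie in $C$, and all proposals and observations lie blockwise within $\varrho/2$ of the forecast mean.

*Proof.* Averaging over the members and using (10) gives
$$|m^f_n-X_n|\le L|m^a_{n-1}-X_{n-1}|+2\varrho\mathbf 1 .$$
This is (7) with $|\zeta_n|$ replaced by the constant $\omega=2\varrho\mathbf 1$. The proof of Theorem 4.1 therefore applies unchanged, and so does (11). As $1-e^{-ah}\ge ah/2$, we obtain $\limsup_n\bar u_n\le10\tau/\gamma+2\tau$. The long-time error of a member is at most $5\tau/\gamma+\tau+\varrho\le7\tau/\gamma$.

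For the second claim, suppose inductively that $s^a_{n-1}\le\tau\mathbf 1$, with equality on $\mathcal O$. Unobserved blocks then have $s^f_{n,i}\le e^{-ah}\tau+2\varrho\le\tau$. Observed blocks have $\tau\le s^f_{n,i}\le e^{gh+ah/2}\tau$, so
$$D\le\log(s^f_{n,i}/\tau)+|Y_{n,i}-m^f_{n,i}|/\tau\le2gh\le\delta .$$
The step (2) thus returns $(Y_{n,i},\tau)$, which closes the induction. Since $\Pi$ is blockwise non-expansive and fixes $C$, every proposal lies within $\varrho$ of $m^a_n$ and is left unchanged. ∎

## 6 Examples

In each example, $\mathcal A$ is the global attractor and $C$ is a product of balls containing it. The observation patterns and energy estimates are standard [3, 4, 5]. We derive the blockwise form required here.

Let $x(t)$ and $z(t)$ be solutions starting in $\mathcal A$ and $C$, and put $e=z-x$. It suffices to show that
$$\tfrac12\tfrac d{dt}|e_i|^2\le|e_i|\sum_jG_{ij}|e_j|\qquad\text{for almost all }t\le h_0, \tag{13}$$
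where $G$ has non-negative off-diagonal entries, and each unobserved row has a negative diagonal entry and otherwise involves only observed blocks.

Indeed, negative diagonal entries in observed rows may be replaced by zero. Multiplying the norms of the unobserved blocks by a small constant makes their row sums negative. For $v_i=(|e_i|^2+\eta^2)^{1/2}$, inequality (13) gives $\dot v\le Gv+g\eta\mathbf 1$. Since $e^{tG}$ is non-negative, integrating and letting $\eta\to0$ proves Assumption 3.D. Returning to the original norms changes the error bounds by a constant factor.

For Assumption 4.U we use the strong unstable manifold theorem [21, 22]. Suppose that the linearisation at an equilibrium $x_*$ of a smooth ordinary or semilinear parabolic equation has an eigenvalue with positive real part. Then $x_*$ lies on a local manifold of positive dimension whose points $z$ have backward trajectories with $|z(t)-x_*|\le K_0e^{\lambda t}|z-x_*|$. In our examples this manifold is finite-dimensional, and these trajectories belong to the global attractor.

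### 6.1 Lorenz-63 model

Take the classical parameters and observe only the first coordinate, as in [1]. Treat $q=(e_2,e_3)$ as one block. The error equations are
$$\dot e_1=10(e_2-e_1),\qquad\dot e_2=(28-x_3)e_1-z_1e_3-e_2,\qquad\dot e_3=x_2e_1+z_1e_2-\tfrac83e_3 .$$
With $r=\sup_{\mathcal A}\big(x_2^2+(28-x_3)^2\big)^{1/2}$, they give
$$\tfrac12\tfrac d{dt}e_1^2\le10|e_1||q|,\qquad\tfrac12\tfrac d{dt}|q|^2\le|q|\,(r|e_1|-|q|).$$
This is (13). The origin is linearly unstable, so Assumption 4.U holds too.

### 6.2 Lorenz-96 model

Consider $\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F$ on a ring of $d\ge6$ sites, with $d$ divisible by three. Each site is a block, and every third site is unobserved. Let $\mathcal A\subset C=[-r,r]^d$. Solutions starting in $C$ stay in $[-2r,2r]^d$ up to time $r/(8r^2+2r+|F|)$. From
$$\dot e_i=(e_{i+1}-e_{i-2})z_{i-1}+(x_{i+1}-x_{i-2})e_{i-1}-e_i$$
we obtain
$$\tfrac12\tfrac d{dt}e_i^2\le|e_i|\big(2r(|e_{i-2}|+|e_{i-1}|+|e_{i+1}|)-|e_i|\big).$$
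If site $i$ is unobserved, the three other sites appearing here are observed. Hence (13) holds. The constants in the upper bounds depend on $d$ only through the amplitude $r$.

The linearisation at $x_i\equiv F$ has eigenvalues with real parts $-1+F(\cos\theta-\cos2\theta)$, where $\theta\in\frac{2\pi}d\mathbb Z$. Some such $\theta$ lies in $[\pi/4,\pi/2]$. For $F=8$ the corresponding real part is positive, which gives Assumption 4.U.

### 6.3 2D Navier–Stokes equations

Consider $\dot x+\nu\mathsf Ax+\mathsf B(x,x)=f$ on the torus, in the space of mean-zero, divergence-free $L^2$ fields, with a fixed force $f$ in that space. Here $|\cdot|$ is the $L^2$ norm. We use the following facts from [22]:

- bounded sets stay bounded under the flow;
- $r=\sup_{\mathcal A}|\nabla x|$ is finite;
- $(\mathsf B(z,v),w)=-(\mathsf B(z,w),v)$; and
- $|(\mathsf B(q,x),q)|\le c_L|\nabla x||q||\nabla q|$.

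Let $\varphi_i$ be the Stokes eigenfunctions, with eigenvalues $\lambda_i$. Observe the first $k$ coefficients as separate blocks, where $\nu\lambda_{k+1}^{1/2}\ge2c_Lr$. Let $P$ project onto these modes, and treat $q=(I-P)e$ as one block. The error satisfies
$$\dot e+\nu\mathsf Ae+\mathsf B(z,e)+\mathsf B(e,x)=0 .$$
Testing with $\varphi_i$, $i\le k$, gives
$$|\dot e_i|\le\nu\lambda_k|e_i|+\|\nabla\varphi_i\|_\infty(|z|+|x|)\,|e| .$$
Testing with $q$ gives
$$\begin{aligned}\tfrac12\tfrac d{dt}|q|^2+\nu|\nabla q|^2&=-(\mathsf B(z,Pe),q)-(\mathsf B(Pe,x),q)-(\mathsf B(q,x),q)\\ &\le\big(|z|\,\|\nabla Pe\|_\infty+r\|Pe\|_\infty\big)|q|+\tfrac\nu2|\nabla q|^2 .\end{aligned}$$
All norms on the range of $P$ are equivalent, and $|\nabla q|^2\ge\lambda_{k+1}|q|^2$. This proves (13). Assumption 4.U holds whenever the force admits a linearly unstable steady state.

## 7 Discussion

**Misspecification and error assumptions.** For the frequently observed systems of Section 5, noise-level accuracy needs no model of the outliers. It is enough that each sensor is usable with conditional probability uniformly above one half. Under Assumption 4.U, probability one half is not enough.

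The trade-off between robustness and stability appears as a condition on the observation frequency. Near the breakdown point, of order $(1-2\varepsilon)^{-2}$ observations per unit time are necessary and sufficient. Under full observation, Theorem 4.4 locates the boundary exactly at $b(\varepsilon)e^{p\chi}=1$. The boundary case itself is not decided here.

**Limitations.** The filter needs a noise radius $\tau$ and an upper bound $L$ on error growth. The lower bounds are worst-case over trajectories, so typical trajectories may be easier to track. In Theorem 5.2 the constants are not optimised, and the two bounds are not matched in their dependence on the system.

The guarantee in Corollary 5.3 comes from the safeguard, which stays inactive only if $\tau$ is a large multiple of the nominal noise level. It makes no claim about the unmodified DSM filters. No numerical experiments are reported.

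## 8 Conclusion

Bounding influence in the Fisher–Rao metric gives a closed-form analysis step in which one usable observation compensates for one arbitrary outlier, up to the noise level. This property survives non-linear, spatially coupled forecasts. For frequently observed dissipative systems with damped unobserved components, it yields noise-level accuracy at every contamination rate below one half. With an unstable equilibrium and small contaminated Gaussian noise, it also yields the minimax rate for contamination bounded away from one half. A natural next question is whether the matrix $L$ can be replaced by the flow-dependent covariance of a small ensemble.

## References

[1] H. Reimann and S. Reich. Robust ensemble Kalman filtering under observation noise misspecification. arXiv:2605.26881, 2026.

[2] G. Duran-Martin, M. Altamirano, A. Shestopaloff, L. Sánchez-Betancourt, J. Knoblauch, M. Jones, F.-X. Briol and K. Murphy. Outlier-robust Kalman filtering through generalised Bayes. *ICML*, 2024.

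[3] K. Hayden, E. Olson and E. S. Titi. Discrete data assimilation in the Lorenz and 2D Navier–Stokes equations. *Physica D* 240, 2011.

[4] K. Law, D. Sanz-Alonso, A. Shukla and A. Stuart. Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators. *Physica D* 325, 2016.

[5] D. Sanz-Alonso and A. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. *SIAM/ASA J. Uncertain. Quantif.* 3, 2015.

[6] D. Kelly, K. Law and A. Stuart. Well-posedness and accuracy of the ensemble Kalman filter in discrete and continuous time. *Nonlinearity* 27, 2014.

[7] K. Takeda and T. Sakajo. Uniform error bounds of the ensemble transform Kalman filter for chaotic dynamics with multiplicative covariance inflation. *SIAM/ASA J. Uncertain. Quantif.* 12, 2024.

[8] D. Sanz-Alonso and N. Waniorek. Long-time accuracy of ensemble Kalman filters for chaotic and machine-learned dynamical systems. arXiv:2412.14318, 2024.

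[9] X. Cheng, D. Sanz-Alonso and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.

[10] S. Chen, F. Koehler, A. Moitra and M. Yau. Kalman filtering with adversarial corruptions. *STOC*, 2022. arXiv:2111.06395.

[11] D. Astolfi, A. Alessandri and L. Zaccarian. Stubborn and dead-zone redesign for nonlinear observers and filters. *IEEE Trans. Automat. Control* 66, 2021.

[12] H. Fang, M. A. Haile and Y. Wang. Robust extended Kalman filtering for systems with measurement outliers. arXiv:1904.00335, 2019.

[13] C. Atkinson and A. F. S. Mitchell. Rao's distance measure. *Sankhyā A* 43, 1981.

[14] M. Bačák. Computing medians and means in Hadamard spaces. *SIAM J. Optim.* 24, 2014.

[15] R. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control* 45, 2000.

[16] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.* 23, 1994.

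[17] C. C. Rodriguez. Robust sequential tracking via bounded information geometry and non-parametric field actions. arXiv:2603.13613, 2026.

[18] X. T. Tong, A. J. Majda and D. Kelly. Nonlinear stability of the ensemble Kalman filter with adaptive covariance inflation. *Commun. Math. Sci.* 14, 2016.

[19] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1965.

[20] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 2018.

[21] D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

[22] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed. Springer, 1997.
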